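# The Exact Tail Index of Distribution-Free One-Pass Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stream with rarely active features, some directions go unobserved for long stretches, and a learner that forgets exponentially loses its information about them. The error bound of Zhao and Zhou for DFOP, which is recursive least squares with forgetting, absorbs this effect into a data-dependent factor. We ask what the effect costs the error itself. For every forgetting factor and every nondegenerate i.i.d. feature distribution with finite moments, we determine the exact order $\alpha$ at which the moments of the error stop being bounded. This tail index does not depend on the drift or the noise, and it is a concave function of the forgetting period. Almost surely, the bursts of the error grow with exponent $1/\alpha$. For mixtures of possibly degenerate Gaussians, which include Boolean, categorical and sparse real-valued features, we obtain a closed form and a necessary and sufficient condition for bounded mean-square error. We obtain the same for the lagged values of an intermittent time series.

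**Keywords:** data stream, non-stationary learning, forgetting factor, covariance windup, heavy tails

## 1 Introduction

A learner facing a drifting stream has to discount old data, and it often cannot store them. Zhao and Zhou [ZZ17] meet both needs with DFOP, which solves a least squares problem in one pass while giving weight $\lambda^k$ to the item of age $k$. Their high-probability error bound is proportional to $K=\sup_{k\le t}\|P(k)\|$, where $P$ is the inverse of the discounted Gram matrix.

The factor $K$ depends strongly on the feature distribution. While a feature is idle, $\|P\|$ grows exponentially, which is known as *covariance windup*. If a feature of an i.i.d. stream vanishes with positive probability, then $K$ grows like a power of $t$. This covers bag-of-words data, on which DFOP nevertheless performs well in the experiments of [ZZ17]. So we ask: *for which feature distributions and forgetting factors does windup reach the estimate, and how heavy a tail does it leave?*

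One dimension shows why $P$ cannot answer this question. Suppose that the feature is idle for $n$ steps and then takes the value $x$. The new noise enters the estimate with a gain of about $x/(x^2+\lambda^n)$. For $x=1$ the gain is at most one, however long the pause. For $x\approx\lambda^{n/2}$ it is of order $\lambda^{-n/2}$. A burst therefore needs both a pause and a nearly degenerate observation. In higher dimensions, nested subspaces can be idle for different lengths of time, and near-collinearity among several items can play the role of a small $x$.

We answer the question for general i.i.d. features. First, we express the tail index through a single expectation involving $d+1$ independent feature vectors (Theorem 1). Second, we show that this index is also the reciprocal of the almost sure growth exponent of the error (Theorem 2). Third, we find closed forms for Gaussian mixtures and for a dependent time-series model (Theorems 3 and 4). For instance, suppose that the rarest sparse Gaussian feature is active with frequency $\rho$. Then the mean-square error is bounded exactly when $\lambda>(1-\rho)^2$, however rare the Boolean features are.

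Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 gives the general results, and Section 5 gives the closed forms. The proofs of all lemmas and theorems are in the appendix.

## 2 Related Work

**Stability of Least Squares with Forgetting.** The closest works are [NG91, GLP93, Guo94, Mou97]. They control the inverse Gram matrix under small-ball or conditional excitation assumptions and deduce sufficient conditions for bounded error. Deterministic guarantees use persistent excitation [BB20], and windup is usually treated by changing the algorithm [FKY81, GBB20]. The regret bounds of [JC24] need no excitation, but they concern the cumulative loss of a modified predictor. For unweighted least squares, Mourtada [Mou22] shows that the minimax risk is infinite as soon as a hyperplane has positive mass. We know of no earlier determination of the moment threshold of the error under forgetting.

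**Least Squares as Averaged Interpolation.** Jacobi's formula writes a weighted least squares solution as a convex combination of $d$-point interpolants. It explains why such solutions are bounded uniformly in the weights [Ste89, BT90], and it underlies volume sampling [DW18]. Our upper bounds start from this formula, and the case of finitely many feature values is essentially a consequence of it. What we add is a matching upper and lower estimate of how often an ill-conditioned interpolant receives enough weight to matter.

**Heavy Tails in Online Learning.** Power laws for stochastic gradient descent [GSZ21] come from Kesten's theory of products of independent random matrices [Kes73]. For DFOP the corresponding factors are dependent and their products telescope, so a different argument is needed.

## 3 Preliminaries

We use the model of [ZZ17] in $\mathbb R^d$,
$$y(t)=x(t)^{\rm T}w(t-1)+\epsilon(t),\qquad w(t)=w(t-1)+s(t).$$
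For a forgetting factor $\mu\in(0,1)$, put $\lambda=1-\mu$. The *forgetting period* is $T_0=1/\ln(1/\lambda)$, which is close to $1/\mu$ for small $\mu$. DFOP is the recursion
$$R(t)=\lambda R(t-1)+x(t)x(t)^{\rm T},$$
$$\hat w(t)=\hat w(t-1)+R(t)^{-1}x(t)\,[y(t)-x(t)^{\rm T}\hat w(t-1)].$$
This is Algorithm 2 of [ZZ17] with a constant discount, and it is the recursion analysed there, with $P(t)=(\mu R(t))^{-1}$. (Their Algorithm 1, as printed, omits a factor $\mu$ in one denominator.) The initial values $R(0)\succ0$, $\hat w(0)$ and $w(0)$ are deterministic. We write $\tilde w(t)=\hat w(t)-w(t)$, and $\|\cdot\|$ is the Euclidean or operator norm.

**Definition 1** (tail index). For a family $\{Y_i\}$ of nonnegative random variables, or for a single one, let
$$\operatorname{ind}\{Y_i\}=\sup\{m\ge0:\ \sup_i\mathbb E\,Y_i^m<\infty\}.$$
The family is *light* if its index is infinite. The *tail index of DFOP* is $\alpha=\operatorname{ind}\{\|\tilde w(t)\|\}_{t\ge1}$.

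By Hölder's inequality, adding or multiplying by a light family cannot lower an index. Throughout the paper we assume the following.

- (i) The features $\{x(t)\}_{t\in\mathbb Z}$ are stationary, $\|x(t)\|$ is light, and $\mathbb E\,x(t)x(t)^{\rm T}\succ0$.
- (ii) The drift $\{\|s(t)\|\}$ is light. It may be zero, and it need not be a martingale difference.
- (iii) The noise is i.i.d., nonconstant, and independent of the features and the drift jointly, and $|\epsilon(t)|$ is light.

Positive constants $c,C$ may change from line to line. They may depend on the model, on $\lambda$ and on the exponents under discussion, but never on time.

## 4 The Tail Index of DFOP

### 4.1 Reduction to Interpolation

Fix $t$ and index the features by age, $x_k=x(t-k)$. Let $\bar R=\bar R(t)=\sum_{k\ge0}\lambda^kx_kx_k^{\rm T}$ be the stationary Gram matrix. For a set $S$ of $d$ ages, let $X_S$ have rows $x_k^{\rm T}$, $k\in S$. Put $U_S=X_S^{-1}$, with $U_S=0$ if $X_S$ is singular, and
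$$\pi_S=\frac{\det\sum_{k\in S}\lambda^kx_kx_k^{\rm T}}{\det\bar R},\qquad Y_S=\pi_S\|U_S\|.$$
Here $\pi_S$ is the weight of the interpolant through $S$ in Jacobi's formula, and $\|U_S\|$ is the noise gain of that interpolant.

**Lemma 1.** *Assume $\operatorname{ind}\|\bar R^{-1}\|>0$. Then, with $k=\max S$,*
$$Y_S\le\frac{\|U_S\|}{\max\{1,\|U_S^{\rm T}\bar RU_S\|\}},\qquad Y_S\le\|\bar R^{-1}\|^{1/2},\qquad Y_S\le\lambda^{k/2}\|x_k\|\,\|\bar R^{-1}\|.\tag{1}$$
*Moreover, $\alpha\ge\operatorname{ind}\{Y_S\}_S$.*

In the other direction, the newest $d$ items alone produce an error of the same form as the first bound in (1).

**Lemma 2.** *For $t\ge d$, let $U=U_{\{0,\dots,d-1\}}$ and*
$$\Gamma(t)=\frac{\|U\|}{1+\|U^{\rm T}R(t-d)U\|}.$$
*Conditionally on all features, all drift terms and the noise up to time $t-d$, we have $\|\tilde w(t)\|\ge c\,\Gamma(t)$ with probability at least $c$.*

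For i.i.d. features, the strength of windup is measured by
$$p=\max_{v\ne0}\Pr\{v^{\rm T}x=0\},\qquad\beta=T_0\ln(1/p).$$

**Lemma 3.** *For i.i.d. features, $p<1$ and $\operatorname{ind}\|\bar R^{-1}\|=\beta\in(0,\infty]$.*

### 4.2 Theoretical Guarantee

**Definition 2** (interpolation moment). Let $X$ be a $d\times d$ matrix whose rows are independent feature vectors, and let $x'$ be a further independent feature vector. When $X$ is invertible, put $U=X^{-1}$ and
$$L_U(r)=-\ln\Pr\{\|U^{\rm T}x'\|\le e^r\mid U\}\in[0,\infty].$$
For $m\ge0$ and $\tau>0$, define
$$\Theta(m,\tau)=\mathbb E\left[\|U\|^m\exp\Big(-2\int_0^\infty\min\{m,\ \tau L_U(r)\}\,dr\Big);\ \det X\ne0\right].$$

The first factor is the gain of an interpolant. The second accounts for the rest of the stream, which takes weight away from the interpolant unless it is almost blind to the directions that $U$ amplifies.

**Theorem 1.** *For i.i.d. features and every $\mu\in(0,1)$,*
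$$\alpha=\sup\{m\ge0:\ \Theta(m,T_0)<\infty\}.$$
*Moreover:*

- *(a) $\alpha$ does not depend on the drift, the noise or the initialization.*
- *(b) $\alpha$ is a nondecreasing concave function of $T_0$. It is either infinite for every forgetting factor or finite for every forgetting factor.*
- *(c) $\alpha\ge2\beta$.*

**Theorem 2.** *For i.i.d. features, almost surely,*
$$\limsup_{t\to\infty}\frac{\ln(1+\|\tilde w(t)\|)}{\ln t}=\frac1\alpha.$$

**Remark.** For $0<m<\alpha$, Markov's inequality gives $\|\tilde w(t)\|\le C\delta^{-1/m}$ with probability at least $1-\delta$, for all $t$ and $\delta$. No such bound holds for $m>\alpha$. So when $\alpha$ is finite, the factor $K$ in [ZZ17] cannot be treated as a constant.

On the other hand, $K$ overstates the bursts whenever $p>0$. The longest run of features in the heaviest hyperplane up to time $t$ has length $(1+o(1))\ln t/\ln(1/p)$. Hence $K\ge t^{1/\beta-o(1)}$, whereas the exponent of the error is at most $1/(2\beta)$.

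**Remark.** Let $d=1$, and let $\kappa$ be the index of $|x|^{-1}\mathbf 1\{x\ne0\}$. As $x\to0$, the integral in Definition 2 equals $(\min\{m,\beta\}+o(1))\ln(1/|x|)$ for $\tau=T_0$. Therefore $\alpha=\kappa+2\beta$. Since $\kappa=0$ is possible, (c) is sharp, even for bounded features.

The index need not be affine in $T_0$. Suppose that exactly one coordinate is active at a time, the $i$-th with probability $\rho_i$ and exponent $\kappa_i$. For diagonal $R(0)$ the recursion decouples, so $\alpha=\min_i\{\kappa_i+2T_0\ln\frac1{1-\rho_i}\}$.

## 5 Case Studies

### 5.1 Sparse and Categorical Features

Let the features be i.i.d. from a finite mixture $\sum_i\omega_iN(\nu_i,\Sigma_i)$ with $\omega_i>0$. The covariances may be singular or zero. The *discrete directions* form the subspace $D=\bigcap_i\ker\Sigma_i$. These are the vectors $v$ for which $v^{\rm T}x$ takes finitely many values. Define
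$$p_*=\max_{v\notin D}\Pr\{v^{\rm T}x=0\},$$
with $p_*=0$ if $D=\mathbb R^d$. This differs from $p$ only in that the discrete directions are excluded.

**Theorem 3.** *For such a mixture,*
$$\alpha=1+2T_0\ln(1/p_*).$$
*If $p_*>0$, then $\mathbb E\|\tilde w(t)\|^\alpha\to\infty$, and every higher moment grows exponentially in $t$. In particular, the mean-square error is bounded if and only if $\lambda>p_*^2$.*

*If $p_*>0$, then unregularized least squares on a sliding window of any length at least $d$ has infinite mean error, even on the event that its Gram matrix is invertible.*

**Remark.** In [ZZ17] forgetting is viewed as a soft sliding window. On these streams the two behave differently. DFOP has bounded mean error for every forgetting factor, and its index grows linearly with $T_0$. No window length gives even a finite mean.

### 5.2 Time-Series Features

Lemmas 1 and 2 do not require independent features. Consider the lagged features $x(t)=(a(t),\dots,a(t-d+1))^{\rm T}$. The inputs $a(t)$ are i.i.d., equal to zero with probability $p\in(0,1)$ and standard Gaussian otherwise.

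**Theorem 4.** *For these features,*
$$\alpha=\frac1d+2T_0\ln(1/p),$$
*and $\mathbb E\|\tilde w(t)\|^\alpha\to\infty$. The mean-square error is bounded if and only if $\lambda>p^{2d/(2d-1)}$.*

**Remark.** The constant drops from $1$ to $1/d$ because one small input after a pause passes through all $d$ coordinates. The estimator divides by it $d$ times.

### 5.3 Parameter Study

Suppose that the coordinates are independent, and that each is either Boolean or the product of a Bernoulli and an independent standard Gaussian variable. Let $\rho$ be the smallest activation frequency among coordinates of the second kind. Then $p_*=1-\rho$, and Theorems 3 and 4 give the following table.

| Features | Tail index | Bounded mean-square error |
|---|---|---|
| All Boolean | $\infty$ | every $\mu$ |
| Gaussian coordinates always active | $\infty$ | every $\mu$ |
| Rarest Gaussian coordinate has frequency $\rho<1$ | $1+2T_0\ln\frac1{1-\rho}$ | iff $\mu<2\rho-\rho^2$ |
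| Lags of an input with frequency $\rho<1$ | $\frac1d+2T_0\ln\frac1{1-\rho}$ | iff $\mu<1-(1-\rho)^{2d/(2d-1)}$ |

The rule in [ZZ17] matches $T_0$ to the time scale of the drift. The third row adds a constraint that comes from the features: for small $\rho$, the period must exceed about half the mean waiting time $1/\rho$. For $\rho<\mu<2\rho-\rho^2$, the mean-square error is bounded although $\mathbb E\|\bar R^{-1}\|=\infty$. An analysis that bounds this expectation cannot reach that range.

## 6 Conclusion

We have determined how the tail of the DFOP error depends on the feature distribution and the forgetting factor. Windup alone does not make the tail heavy. It has to coincide with an ill-conditioned interpolant, and Theorem 1 gives the exact exponent of that coincidence.

These results concern exponents, and the constants may be large in high dimension. We have settled the critical moment $m=\alpha$ only for the models of Section 5. A formula for general dependent features remains open.

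# Appendix

## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

We may assume that $X_S$ is invertible. Let $R_S=\sum_{j\in S}\lambda^jx_jx_j^{\rm T}$. The eigenvalues of $\bar R^{-1/2}R_S\bar R^{-1/2}$ lie in $(0,1]$, and their product is $\pi_S$. So $\pi_S$ is at most the smallest of them, that is,
$$\pi_S\le\frac{v^{\rm T}R_Sv}{v^{\rm T}\bar Rv}\le1\qquad\text{for all }v\ne0.$$
For $v=U_Se$ with $\|e\|=1$, the numerator is at most one. Optimizing over $e$ gives
$$\pi_S\le\frac1{\|U_S^{\rm T}\bar RU_S\|}\le\frac{\|\bar R^{-1}\|}{\|U_S\|^2}.$$
This proves the first bound in (1). It also gives $Y_S^2\le\pi_S\|\bar R^{-1}\|$, and hence the second bound. Next, take a unit vector $v$ orthogonal to all $x_j$ with $j\in S\setminus\{k\}$. This yields $\pi_S\le\lambda^k\|x_k\|^2\|\bar R^{-1}\|$, and the third bound follows.

*Decomposition of the error.* For $k<t$ let $\xi_k=\epsilon(t-k)-x_k^{\rm T}\sum_{j=0}^ks(t-j)$, and for $k\ge t$ let $\xi_k=0$. Then $\|\xi_k\|_{L^q}\le C(k+1)$ for every $q$. Unrolling $R(t)\hat w(t)=\lambda R(t-1)\hat w(t-1)+x(t)y(t)$ gives
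$$\tilde w(t)=\lambda^tR(t)^{-1}R(0)[\hat w(0)-w(t)]+B(t)\,\bar R^{-1}\sum_{k\ge0}\lambda^kx_k\xi_k,\tag{2}$$
where
$$B(t)=R(t)^{-1}\bar R(t)=I+\lambda^tR(t)^{-1}[\bar R(0)-R(0)].$$
Since $\|\lambda^tR(t)^{-1}\|\le\|R(0)^{-1}\|$, the family $\{\|B(t)\|\}$ is light.

Fix $0<m_0<\operatorname{ind}\|\bar R^{-1}\|$. Then $R(t)^{-1}=B(t)\bar R^{-1}$ has a bounded $m_0$-th moment. Together with the deterministic bound just used, this gives $\mathbb E\|\lambda^tR(t)^{-1}\|^q\le C\lambda^{m_0t}$ for every $q\ge m_0$. Every $L^q$ norm of $\hat w(0)-w(t)$ is $O(t)$. So the first term of (2) is light.

*The main term.* Cramer's rule and the Cauchy–Binet identity give Jacobi's formula
$$\bar R^{-1}\sum_k\lambda^kx_k\xi_k=\sum_S\pi_SU_S\xi_S,\qquad\xi_S=(\xi_k)_{k\in S}.\tag{3}$$
It passes from finite to infinite sums because $\sum_k\lambda^k(\|x_k\|^2+\xi_k^2)<\infty$ almost surely, which makes the Cauchy–Binet series absolutely convergent.

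Let $0<m'<m<\operatorname{ind}\{Y_S\}$. Choose $\eta\in(0,1)$ with $(1-\eta)/m+\eta/m_0<1/m'$. By the third bound in (1), with $k=\max S$,
$$Y_S\|\xi_S\|\le Y_S^{1-\eta}\cdot\|\bar R^{-1}\|^\eta\cdot\lambda^{\eta k/2}\|x_k\|^\eta\|\xi_S\|.$$
By Hölder's inequality, the $L^{m'}$ norm of the right side is at most $C(k+1)\lambda^{\eta k/2}$. At most $(k+1)^{d-1}$ sets have maximum $k$. We sum over $S$ by Minkowski's inequality if $m'\ge1$, and by subadditivity of $z\mapsto z^{m'}$ otherwise. This bounds the $m'$-th moment of (3) uniformly in $t$, and (2) completes the proof. ∎

### A.2 Proof of Lemma 2

Assume that $X=X_{\{0,\dots,d-1\}}$ is invertible, since otherwise $\Gamma(t)=0$. Let $\Lambda=\operatorname{diag}(1,\lambda,\dots,\lambda^{d-1})$. The error is an affine function of the last $d$ noise terms, with coefficient matrix $G=R(t)^{-1}X^{\rm T}\Lambda$. Since $X^{\rm T}U^{\rm T}=I$,
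$$U=G\Lambda^{-1}U^{\rm T}R(t)U=G\Lambda^{-1}\big[\Lambda+\lambda^dU^{\rm T}R(t-d)U\big].$$
As $\|\lambda^d\Lambda^{-1}\|\le1$, we get $\|G\|\ge\Gamma(t)$. So some column $g$ of $G$ has norm at least $\Gamma(t)/\sqrt d$.

Condition also on all noise terms except the one, $\epsilon$, that multiplies $g$. Projecting onto $g$ gives $\|\tilde w(t)\|\ge\|g\|\,|\epsilon-z|$ for a number $z$ determined by the conditioning. Because $\epsilon$ is nonconstant, there is $c>0$ with $\Pr\{|\epsilon-z|\ge c\}\ge c$ for all real $z$. ∎

### A.3 Proof of Lemma 3

If unit vectors $v_n$ converge to $v$ and $\delta_n\to0$, the reverse Fatou lemma gives
$$\limsup_n\Pr\{|v_n^{\rm T}x|\le\delta_n\}\le\Pr\{v^{\rm T}x=0\}.$$
By compactness, the maximum defining $p$ is attained, so $p<1$ by (i). For the same reason, for each $p'\in(p,1)$ there is $\delta>0$ such that $\Pr\{|v^{\rm T}x|\le\delta\}\le p'$ for all unit $v$.

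Scan the features by increasing age and select $d$ of them. At each stage, take a unit vector $v$ orthogonal to those already selected, and select the next $x_k$ with $|v^{\rm T}x_k|>\delta$. Let $S$ be the resulting set, and let $n=\max S$. Each trial fails with conditional probability at most $p'$. So $\mathbb E\lambda^{-mn}<\infty$ whenever $p'\lambda^{-m}<1$.

Since $|\det X_S|\ge\delta^d$,
$$\|\bar R^{-1}\|\le\lambda^{-n}\|U_S\|^2\le\lambda^{-n}\delta^{-2d}\|X_S\|^{2d-2}.$$
The variable $\|X_S\|\le\sum_k\|x_k\|\mathbf 1\{n\ge k\}$ is light, because $n$ has an exponential tail. Letting $p'\downarrow p$ gives $\operatorname{ind}\|\bar R^{-1}\|\ge\beta$.

Conversely, let $p>0$ be attained at a unit vector $v$. With probability $p^n$ the newest $n$ features are orthogonal to $v$, and then $v^{\rm T}\bar R(t)v=\lambda^nv^{\rm T}\bar R(t-n)v$. Thus $\mathbb E\|\bar R^{-1}\|^m\ge c(p\lambda^{-m})^n$ for every $n$. This is unbounded in $n$ when $m>\beta$. ∎

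## B Proof of Theorem 1

Let $A(\tau)=\sup\{m:\Theta(m,\tau)<\infty\}$. Take $U$ as in Definition 2, with $U=0$ for singular $X$. Let $x'_0,x'_1,\dots$ be i.i.d. features independent of $U$, and put
$$M_\tau=\max\Big\{1,\ \sup_{j\ge0}e^{-j/(2\tau)}\|U^{\rm T}x'_j\|\Big\},\qquad Z_\tau=\frac{\|U\|}{M_\tau^2}.$$

*Step 1: $\operatorname{ind}Z_\tau=A(\tau)$.* Fix $m>0$ and $U\ne0$. Write
$$J=\int_0^\infty\min\{m,\tau L_U(r)\}\,dr,\qquad H(r)=2\tau\int_r^\infty L_U(r')\,dr'.$$
The function $L_U$ is nonincreasing and tends to zero. Therefore
$$2J=\min_{r\ge0}\{2mr+H(r)\},\tag{4}$$
and the minimum is attained at $r_*=\inf\{r\ge0:\tau L_U(r)\le m\}$.

For $r\ge0$, independence gives $\Pr\{\ln M_\tau\le r\mid U\}=\exp[-\sum_{j\ge0}L_U(r+\frac j{2\tau})]$. Comparing the sum with the integral, we obtain
$$\Pr\{\ln M_\tau\le r\mid U\}\le e^{-H(r)}\le\Pr\{\ln M_\tau\le r+\tfrac1{2\tau}\mid U\}.\tag{5}$$

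The event $Z_\tau>z$ says that $\ln M_\tau<r$ for $r=\frac12\ln(\|U\|/z)$, and it is empty unless $r>0$. By the left half of (5) and by (4), its conditional probability is at most $e^{2mr-2J}=z^{-m}\|U\|^me^{-2J}$. The right half of (5) at $r_*$ gives $\mathbb E[M_\tau^{-2m}\mid U]\ge e^{-m/\tau}e^{-2J}$. Averaging over $U$,
$$\Pr\{Z_\tau>z\}\le z^{-m}\,\Theta(m,\tau),\qquad\Theta(m,\tau)\le e^{m/\tau}\,\mathbb EZ_\tau^m.$$
These two inequalities prove the claim.

*Step 2: the shape of $A$.* The integral $J$ is concave in $(m,\tau)$ and nondecreasing in $\tau$. By Hölder's inequality, the set $\{\Theta<\infty\}$ is convex. So $A:(0,\infty)\to[0,\infty]$ is concave and nondecreasing. Such a function is either identically infinite, or finite and continuous.

*Step 3: $\alpha\ge A(T_0)$.* Fix $S$, and list the features outside $S$ by increasing age as $x'_0,x'_1,\dots$. They are i.i.d. and independent of $U_S$, and $x'_j$ has age at most $j+d$. With $U=U_S$, it follows that
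$$\max\{1,\|U_S^{\rm T}\bar RU_S\|\}\ge\lambda^dM_{T_0}^2.$$
By (1), every $Y_S$ is stochastically dominated by $\lambda^{-d}Z_{T_0}$. Now apply Lemmas 3 and 1, together with Step 1.

*Step 4: $\alpha\le A(T_0)$.* Put
$$R'=\sum_{j\ge0}\lambda^jx'_jx_j'^{\rm T},\qquad\Gamma=\frac{\|U\|}{1+\|U^{\rm T}R'U\|}.$$
The matrix $R(t-d)$ is independent of the newest $d$ features and converges in law to $R'$. So $\Gamma(t)$ converges in law to $\Gamma$. Lemma 2 and Fatou's lemma give $\sup_t\mathbb E\|\tilde w(t)\|^m\ge c\,\mathbb E\Gamma^m$.

For $\tau>T_0$ we have
$$\|U^{\rm T}R'U\|\le M_\tau^2\sum_{j\ge0}(\lambda e^{1/\tau})^j\le CM_\tau^2,$$
so $\Gamma\ge cZ_\tau$. Hence $\alpha\le\operatorname{ind}\Gamma\le A(\tau)$. Letting $\tau\downarrow T_0$ and using Steps 2 and 3, we conclude that
$$\alpha=\operatorname{ind}\Gamma=A(T_0).\tag{6}$$

Statements (a) and (b) follow from (6) and Step 2. Statement (c) follows from Lemma 1, the second bound in (1), and Lemma 3. ∎

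## C Proof of Theorem 2

For $0<m<\alpha$ and $\eta>0$, Markov's inequality gives $\Pr\{\|\tilde w(t)\|>t^{(1+\eta)/m}\}\le Ct^{-1-\eta}$. By the Borel–Cantelli lemma, the limit superior is at most $1/\alpha$. This settles the case $\alpha=\infty$.

Now let $\alpha<m<\infty$ and $\eta>0$. By (6), there is a sequence of levels $z\to\infty$ along which $\Pr\{\Gamma>z\}\ge2z^{-m}$. All limits below are taken along this sequence.

If $\Gamma>1$, then
$$\|U\|^2/\|R'^{-1}\|\le\|U^{\rm T}R'U\|\le\|U\|,$$
so $\|U\|\le\|R'^{-1}\|$. By Lemma 3, we can fix $Q$ such that $\Pr\{\|R'^{-1}\|>z^Q\}\le z^{-m}$ for large $z$. Hence
$$\Pr\{\Gamma>z,\ \|U\|\le z^Q\}\ge z^{-m}.\tag{7}$$

Let $n=\lceil z^\eta\rceil$. Divide the start of the stream into $\lceil z^{m+\eta}\rceil$ blocks of length $n+d$. Their total length $T$ is at most $Cz^{m+2\eta}$. In each block, form $U$ from the last $d$ items, and let $R_n$ be the discounted Gram matrix of the first $n$ items. Call the block *good* if
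$$z\,(1+\|U^{\rm T}R_nU\|)<\|U\|\le z^Q.$$
The matrix $R_n$ is distributed as a truncation of $R'$. By (7), each block is good with probability at least $z^{-m}$, independently of the others. So the number of good blocks tends to infinity in probability.

Since $\{\|R(t)\|\}$ is light, $\max_{t\le T}\|R(t)\|\le z$ with probability tending to one. On this event, the data preceding a good block add at most $\lambda^nz^{2Q+1}\le1$ to the denominator of $\Gamma(t)$, where $t$ is the end of the block. So $\Gamma(t)\ge z/2$ at the end of every good block. Applying Lemma 2 to the good blocks one after another gives
$$\Pr\Big\{\max_{t\le T}\|\tilde w(t)\|\ge cz/2\Big\}\to1.$$
Hence these events occur infinitely often, almost surely, and the limit superior is at least $1/(m+2\eta)$. Finally, let $m\downarrow\alpha$ and $\eta\downarrow0$. ∎

## D Proof of Theorem 3

We need an elementary relative of the Carbery–Wright inequality [CW01].

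**Lemma 4.** *Let $f$ be a nonzero polynomial in finitely many independent standard Gaussians, of degree at most $\ell$ in each. Then $\mathbb E|f|^{-\theta}<\infty$ for $0<\theta<1/\ell$.*

*Proof.* We use induction on the number of variables. In a variable $g$ on which $f$ depends, write $f=f_1\prod_{i=1}^{\ell'}(g-r_i)$. Here $\ell'\le\ell$, and $f_1$ is a nonzero polynomial in the other variables. Since $\theta\ell'<1$, we have $\sup_{r\in\mathbb C}\mathbb E|g-r|^{-\theta\ell'}<\infty$. Hölder's inequality then gives $\mathbb E_g|f|^{-\theta}\le C|f_1|^{-\theta}$. ∎

### D.1 Moments below the threshold

Given the components from which its rows are drawn, $\det X$ has degree at most one in each underlying Gaussian. Since $\|U\|\le\|X\|^{d-1}/|\det X|$, Lemma 4 gives $\operatorname{ind}\|U\|\ge1$.

Let $X$ be invertible. Choose a unit vector $e$ such that $u=Ue$ has norm $\|U\|$, and let $\Delta=\operatorname{dist}(u,D)$. On $D$, the matrix $X$ acts as the matrix of its component means, for which there are finitely many possibilities. Since $X$ is injective, $\|Xv\|\ge c\|v\|$ for all $v\in D$. We apply this to the projection of $u$ onto $D$, whose image under $X$ has norm at most $1+\|X\|\Delta$. This gives
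$$\|U\|\le C(1+\|X\|)\max\{1,\Delta\}.\tag{8}$$

Next we show that, if $\Delta>0$, then for all $\delta>0$,
$$\Pr\{|u^{\rm T}x'|\le\delta\mid U\}\le p_*+C\delta/\Delta.\tag{9}$$
Consider the seminorms $N_i(v)=[(\nu_i^{\rm T}v)^2+v^{\rm T}\Sigma_iv]^{1/2}$. By equivalence of norms on quotient spaces, there is a constant $C_0$ such that
$$\operatorname{dist}\Big(u,\bigcap_{i\in I}\ker N_i\Big)\le C_0\max_{i\in I}N_i(u)$$
for every $u$ and every nonempty set $I$ of components.

Take $I=\{i:N_i(u)<\Delta/C_0\}$. If $I$ is nonempty, some $v\in\bigcap_{i\in I}\ker N_i$ satisfies $\|u-v\|<\Delta$. Then $v\notin D$, so $\sum_{i\in I}\omega_i\le\Pr\{v^{\rm T}x=0\}\le p_*$.

For the other components, we use that a Gaussian variable with second moment $N^2>0$ lies in $[-\delta,\delta]$ with probability at most $C\delta/N$. This is trivial for $\delta\ge N/4$. For smaller $\delta$, either the standard deviation is at least $N/2$, or the interval is at distance at least $N/2$ from the mean. In both cases the density on the interval is at most $C/N$. This proves (9).

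Fix $0<b<T_0\ln(1/p_*)$ and $0<\theta<1$, and let $m=\theta+2b$. Since $|u^{\rm T}x'|\le\|U^{\rm T}x'\|$, (9) gives $T_0L_U(r)\ge b$ for $r\le\ln\Delta-C$. So the integral in $\Theta(m,T_0)$ is at least $b\ln\max\{1,\Delta\}-C$. By (8),
$$\Theta(m,T_0)\le C\,\mathbb E\big[\|U\|^\theta(1+\|X\|)^{2b}\big]<\infty.$$
Theorem 1 now gives $\alpha\ge\gamma$, where $\gamma=1+2T_0\ln(1/p_*)$.

### D.2 Moments at and above the threshold

Let $p_*>0$ be attained at $v\notin D$. Let $V$ be the linear span of the supports of the components with $N_i(v)=0$. Then $v\perp V$ and $\Pr\{x\in V\}=p_*$.

Choose $j$ with $\Sigma_jv\ne0$, and put $h=\Sigma_jv/(v^{\rm T}\Sigma_jv)^{1/2}$. Since $v^{\rm T}h>0$, we have $h\notin V$. A draw from component $j$ can be written as $\bar x+gh$, where $g$ is standard Gaussian and independent of $\bar x$.

Let $X$ consist of the newest $d$ features. The following event has positive probability and does not involve $g$:

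- the first $\dim V$ rows form a basis of $V$;
- the first $d-1$ rows, together with $h$, form a basis of $\mathbb R^d$;
- the last row is drawn from component $j$.

On this event, $\det X=f_1g+f_0$ with $f_1\ne0$. We shrink the event, keeping its probability positive, so that $\bar x$ and the first $d-1$ rows are bounded and both bases have singular values bounded below.

For $0<\delta\le1$, the further condition $\delta\le|\det X|\le2\delta$ then has probability at least $c\delta$. Under this condition $X$ is bounded. The norm of its adjugate is bounded below, because the cofactor vector of the last row has inner product $f_1$ with $h$. Also, every column of $U$ has inner product $0$ or $1$ with each vector of the basis of $V$. Writing $\Pi_V$ for the orthogonal projection onto $V$, we have shown that
$$c/\delta\le\|U\|\le C/\delta\quad\text{and}\quad\|\Pi_VU\|\le C\qquad\text{with probability at least }c\delta.\tag{10}$$

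For $1\le n\le t-d$, take $\delta=\lambda^{n/2}$. Require in addition that the $n$ preceding features lie in $V$, an independent event of probability $p_*^n$. Then
$$\|U^{\rm T}R(t-d)U\|\le C\sum_{k=0}^{n-1}\lambda^k\|x_{d+k}\|^2+C\|R(t-d-n)\|.$$
The conditional mean of the right side is bounded. Markov's inequality and Lemma 2 give
$$\Pr\{\|\tilde w(t)\|\ge c\lambda^{-n/2}\}\ge c\lambda^{n/2}p_*^n=c\lambda^{\gamma n/2}.\tag{11}$$

Integrating the tail, each interval between consecutive levels in (11) contributes at least a constant to $\mathbb E\|\tilde w(t)\|^\gamma$. So this moment is at least $c(t-d)$, and $\alpha=\gamma$. For $m>\gamma$, the single level $n=t-d$ gives $\mathbb E\|\tilde w(t)\|^m\ge c\lambda^{-(m-\gamma)t/2}$. The mean-square error is therefore bounded exactly when $\gamma>2$, that is, when $\lambda>p_*^2$.

For a sliding window, impose (10), and require the remaining features of the window to be bounded and to lie in $V$. This costs only a constant factor in probability. The Gram matrix $R$ of the window is then invertible, and $\|U^{\rm T}RU\|\le C$. The proof of Lemma 2, with all weights equal to one, gives an error of at least $c/\delta$ with probability at least $c\delta$, for every $\delta\le1$. So the mean error is infinite. ∎

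## E Proof of Theorem 4

Write $a_k=a(t-k)$, so that $x_k=(a_k,\dots,a_{k+d-1})^{\rm T}$. Let $\gamma=1/d+2T_0\ln(1/p)$.

### E.1 Moments below the threshold

Fix $0\le\theta<\theta'<1/d$ and $0<b<T_0\ln(1/p)$. Let $\mathcal B$ record which inputs vanish. Given $\mathcal B$, each $\det X_S$ is a polynomial of degree at most $d$ in independent standard Gaussians. Up to renaming variables, only finitely many matrices $X_S$ occur. So Lemma 4 and Hölder's inequality give
$$\mathbb E[\|U_S\|^{\theta'}\mid\mathcal B]\le C\qquad\text{for all }S.\tag{12}$$

Choose an integer $N$ with $\theta+2b/N\le\theta'$. Let $j_1$ be the first age $j\ge d$ with $a_j\ne0$. For $1\le l<N$, let $j_{l+1}$ be the first age $j\ge j_l+2d$ with $a_j\ne0$. Put $S_l=\{j_l-d+1,\dots,j_l\}$.

The variable $a_{j_l}$ occupies exactly the antidiagonal of $X_{S_l}$. So the determinant has leading term $\pm a_{j_l}^d$, and $X_{S_l}$ is almost surely invertible. These $N$ matrices involve disjoint inputs, so they are independent given $\mathcal B$. With $W=\min_l\|U_{S_l}\|$, we obtain
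$$\|\bar R^{-1}\|\le\lambda^{-j_N}W^2,\qquad\mathbb E[W^{N\theta'}\mid\mathcal B]\le\prod_{l=1}^N\mathbb E[\|U_{S_l}\|^{\theta'}\mid\mathcal B]\le C.$$
By (12) and the conditional Hölder inequality,
$$\mathbb E\big[\|U_S\|^\theta\|\bar R^{-1}\|^b\big]\le C\,\mathbb E\lambda^{-bj_N}<\infty.\tag{13}$$
The last expectation is finite because $j_N$ is a constant plus $N$ independent geometric waiting times with failure probability $p$, and $p\lambda^{-b}<1$.

With $\theta=0$, so that the first factor is absent, (13) verifies the hypothesis of Lemma 1. By (1), $Y_S^{\theta+2b}\le\|U_S\|^\theta\|\bar R^{-1}\|^b$. Since (13) is uniform in $S$, Lemma 1 gives $\alpha\ge\theta+2b$. Hence $\alpha\ge\gamma$.

### E.2 The critical moment

For $n\le t-d$, put $\delta=\lambda^{n/(2d)}$ and consider the event
$$a_0,\dots,a_{d-2}\in[1,2],\qquad a_{d-1}\in[\delta,2\delta],\qquad a_d=\dots=a_{n+2d-2}=0.$$
Its probability is at least $c\delta p^n=c\lambda^{\gamma n/2}$.

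On this event, the matrix $X$ of the newest $d$ features is bounded and vanishes below its antidiagonal. So $|\det X|=a_{d-1}^d$. For $d\ge2$, deleting the last row and column leaves a minor equal to $\pm a_{d-2}^{d-1}+O(\delta)$. For $d=1$, the adjugate is $1$. Therefore
$$c\lambda^{-n/2}\le\|U\|\le C\lambda^{-n/2}$$
for all $n$ beyond a constant $n_0$.

The $n$ preceding features vanish, so $R(t-d)=\lambda^nR(t-d-n)$. The conditional mean of $\|R(t-d-n)\|$ is bounded, and hence so is that of $\|U^{\rm T}R(t-d)U\|$. Markov's inequality and Lemma 2 give
$$\Pr\{\|\tilde w(t)\|\ge c\lambda^{-n/2}\}\ge c\lambda^{\gamma n/2}\qquad(n_0\le n\le t-d).$$
As in Section D.2, it follows that $\mathbb E\|\tilde w(t)\|^\gamma\to\infty$, so $\alpha=\gamma$. Finally, $\gamma>2$ is equivalent to $\lambda>p^{2d/(2d-1)}$. ∎
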